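# When Approximate Minimum Degree Customization Keeps a Powered Descent Solver Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Customized interior point solvers for powered descent guidance order the normal equations by Approximate Minimum Degree (AMD) and generate one line of code per arithmetic operation. This paper studies how that code grows with the number N of time nodes, when each node has boundedly many constraints. First, the factorization code is shown to have length O(N), for every tie-breaking rule, whenever the dynamics rows of each step form at most two fully coupled groups. Next, a time-invariant polyhedral problem class for the seven-state lander is constructed on which AMD, with ties broken by time, generates Θ(N³) lines. A time-varying version forces Θ(N³) lines under every tie-breaking rule. For landers with block-full dynamics and cones imposed directly on the trajectory variables, this gives an exact criterion: linear growth is guaranteed if and only if at least one of the thrust, speed and glide slope cones is retained at every node.

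## 1 Introduction

Convex formulations of Powered Descent Guidance (PDG) [2] allow a lander to compute constrained trajectories in flight. Dueri, Açıkmeşe, Scharf and Harris [1] made this practical on a flight processor by customizing an Interior Point Method (IPM). Following the explicit coding approach of [3], they fix a sparsity pattern, compute an AMD ordering [4] offline, and write out the Cholesky factorization line by line. They identify the growth of this code as the limit of the method. They also replace one second order cone by tangent planes to save time, which suggests removing the other cones too.

Eliminating the stages in time order costs O(N) operations [5]. AMD does not know about time, and its worst case on general graphs is poor. Berman and Schnitger [6] found tie-breaking choices with polynomially excessive fill on a torus. Cummings, Fahrbach and Fatehpuria [7] constructed graphs of size O(n log n) on which every exact minimum degree ordering has Ω(n²) fill. The heuristic has also been analyzed as a treewidth estimator [8]. None of these works treats discretized control problems, whose matrices are banded. To our knowledge, neither a linear guarantee nor a superlinear lower bound for AMD was available for such problems.

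This paper supplies both (Table 1). The relevant parameter is the number of *channels*, that is, of fully coupled groups of dynamics rows.

| Source | Graphs | Result |
|---|---|---|
| [6] | Torus with n vertices | Fill n^(log₃4) for some ties |
| [7] | Recursive, size O(n log n) | Fill Ω(n²) for all ties |
| Theorem 1 | Any staged class of bounded width with at most two channels | AMD code O(N) for all ties |
| Theorem 2 | Seven-state lander with four channels | AMD fill Θ(N²) and code Θ(N³) |

*Table 1: Worst-case results for minimum degree orderings.*

The orders in Theorem 2 are those of a dense factorization, so they cannot be increased. The construction borrows two ideas: filling a vertex set by eliminating an attached path (the combs of [7]), and merging eliminated regions scale by scale [6]. The flight formulation in [1] retains the speed cone, so the counterexample does not apply to it.

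Section 2 defines the problem classes and the ordering algorithm. Section 3 proves the linear guarantee, Section 4 constructs the cubic examples, and Section 5 draws the consequences for customization.

## 2 Problem Classes and Explicit Coding

### 2.1 Staged Classes

As in [1], a problem class consists of a product of cones and an upper bound on the sparsity pattern of the constraint matrix A. Each IPM iteration factors AD²Aᵀ, where D has one dense block per cone. Its graph G has a vertex for each row of A. Two rows are adjacent if their patterns meet a common cone, with nonnegative scalars counted as cones.

Eliminating a vertex makes its remaining neighbors a clique. If the jth vertex has d_j neighbors when eliminated, the factor has Σd_j subdiagonal structural nonzeros. Its explicit code has Σd_j(d_j+1)/2 multiply-subtract lines. The latter number is called the *code length*.

**Definition 1.** A class is *staged*, with width β and q channels, if its rows can be partitioned into stages V₁,…,V_N of size at most β, with subsets Q_k ⊆ V_k, such that:

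1. every edge lies within a stage or joins Q_k to V_{k+1};
2. each Q_k is a union of at most q cliques.

In a control problem, Q_k consists of the dynamics rows from node k to node k+1. Ordering by stage gives d_j ≤ 2β and code length O(N).

**Definition 2.** A *landing class* has four groups of trajectory variables at each node. Group i = 1, 2, 3 contains the position, velocity and thrust acceleration (r_i, v_i, u_i) along axis i. Group 0 contains the log-mass and thrust slack (z, σ). Each step has two dynamics rows per axis and one for the mass. The pattern of each dynamics row is full on its own group at both ends of the step, and empty elsewhere. Every other row involves the trajectory and auxiliary variables of a single node, and every cone lies within a node.

This pattern covers the usual zero-order and first-order hold discretizations without planetary rotation. A *thrust*, *speed* or *glide slope cone* is a second order cone whose variables include (σ, u), v or r, respectively, with no copies interposed. A thrust cone at every node gives one channel. Either of the other cones gives at most two. With no second order cones there are four.

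### 2.2 Review of AMD

The algorithm is stated following [4]; see also [9]. The remaining vertices are grouped into *supervariables*. A supervariable i has a vertex list A_i, an element list E_i and a score d(i), shared by its members. Initially the supervariables are singletons, A_i is the neighborhood in G, E_i is empty, and the score is the degree. Each step proceeds as follows.

1. Eliminate a supervariable p of least score. Replace the elements of E_p by a new element p with vertex list L_p = (A_p ∪ ⋃_{e∈E_p} L_e) ∖ p.
2. For each i ⊆ L_p, add p to E_i and remove L_p ∪ p from A_i. Optionally, delete other elements e with L_e ⊆ L_p. Optionally, eliminate supervariables left with A_i = ∅ and E_i = {p}, removing them from L_p.
3. With n vertices remaining, update each i ⊆ L_p by

$$d(i)\leftarrow\min\Big\{n-|i|,\;\; d(i)+|L_p\setminus i|,\;\; |A_i|+|L_p\setminus i|+\sum_{e\in E_i\setminus\{p\}}|L_e\setminus L_p|\Big\}.\tag{1}$$

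4. Merge supervariables in L_p that have identical lists. One of them, the *principal*, keeps its score, reduced by the number of vertices added.

The theorems hold with or without the optional operations.

A *component* is a connected component X of the subgraph of G induced by the eliminated vertices. Its *boundary* ∂X is its set of remaining neighbors. The following standard facts are used [4, 10].

* **(F1)** Two remaining vertices are adjacent in the elimination graph exactly when they are adjacent in G or lie in a common boundary. The elements correspond to distinct components, and their lists are the boundaries.
* **(F2)** Members of a supervariable i have the same closed neighborhood Adj[i] in the elimination graph. The score is at least the *external degree* |Adj[i]| − |i|, with equality if |E_i| ≤ 2.
* **(F3)** A step with pivot p creates one new component Z, and |∂Z| ≤ d(p). Every component X merged into Z satisfies ∂X ⊆ Adj[p].

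## 3 Linear Code Length with Two Channels

**Theorem 1.** *For a staged class with width β and at most two channels, every execution of AMD has code length at most C(β)N.*

The proof shows that few vertices survive until the least score is large. Throughout this section, constants in O(·) depend only on β.

### 3.1 Scores and Record Times

The *span* of a component is the interval of stages that it meets. It *passes* stage k if its span contains [k−4, k+4]. All but 10β of its boundary vertices lie in stages that it passes. A vertex is adjacent to at most 3β components. Set c = 21β².

**Lemma 1.** *(a) Every remaining vertex w satisfies d(w) ≤ 3β + Σ|∂X|, where the sum is over the components adjacent to w.*

*(b) Suppose two distinct components pass stage k. At that time or later, let A and B be the components containing them, possibly with A = B. Any other component avoids Q_{k−4},…,Q_{k+3}, and lies in a single stage if it meets a stage in [k−3, k+3]. Every remaining w in stage k satisfies*

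$$d(w)\le|\partial A\cup\partial B|+c,\tag{2}$$

*and d(w) ≤ |∂A| + c if w ∉ ∂B.*

*Proof.* Part (a) follows from the third term of (1), or from the initial score.

In (b), the two components have vertices in different cliques of each listed Q_j. Every eliminated vertex of Q_j therefore belongs to A or B. This proves the assertions about other components. A single-stage component has at most 3β boundary vertices, so the last assertion follows from (a).

For (2), let i be the principal vertex of the supervariable of w. Suppose first that i is within two stages of k. Consider its last update by a pivot in A ∪ B. That update created A or B. Every other element of i was then the other of these two, or lay in a single stage. The third term of (1) was thus at most |∂A ∪ ∂B| + 3β + 9β². If there was no such update, the initial score obeys this bound. At most 3β single-stage pivots update i afterwards, and each adds at most 3β by the second term of (1).

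If i is farther away, the last pivot to update it produced a component adjacent to both i and w. That component cannot lie in a single stage, so it is A or B. The third term of (1) gives (2) directly. ∎

Let t_ℓ be the first time between steps at which every remaining vertex has score at least ℓ. Let n_ℓ be the number of vertices then remaining, possibly zero. By (F3),

$$|\partial X|<\ell\quad\text{for every component present at or before }t_\ell.\tag{3}$$

Put c₀ = 400β² and c₁ = 2000β³. A component at t_ℓ is *saturated* if |∂X| ≥ ℓ − c₁. Let s_ℓ be the number of saturated components.

### 3.2 Saturated Components Are Rare

**Lemma 2.** *Let ℓ = Kλ, where K ≥ 1 and λ is sufficiently large in terms of β. Then some ℓ′ ∈ [ℓ, 2ℓ] satisfies*

$$\ell\, s_{\ell'}=O(n_\ell/K+n_\lambda/\lambda).$$

*Proof.* Call a component at t_λ a *seed* if its boundary has at least λ/(4β) vertices. There are O(n_λ/λ) seeds, and by Lemma 1(a) every remaining vertex is adjacent to one. A stage is *special* if it is within distance five of an end of a seed's span. The maximal intervals of other stages are *gaps*. A seed adjacent to a vertex of a gap passes every stage of that gap. At most two seeds do so.

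A step after t_λ is *exceptional* if it eliminates a vertex in a special stage, or merges two components that meet special stages. There are O(n_λ/λ) such steps. In any other step, exactly one merged component X meets a special stage. The vertices of the new boundary outside ∂X are called *gains*. Vertices in special stages are gained O(n_λ/λ) times in total, since each such gain joins one of their neighbors to a seed for the first time.

Consider a gap passed by two seeds that still lie in different components. A remaining vertex of the gap is *exposed* if it is adjacent to only one of these components, its *owner*. The gap is *active* if both components own exposed vertices in it. Vertices never become exposed, and gaps never become active.

Let y be a gain lying in a gap. The step eliminates some vertex x of that gap, and any seed adjacent to x lies in X. A seed adjacent to y does not lie in X. Thus x and y are exposed with different owners, and the step ends the exposure of y. So the number of gains in gaps after t_ℓ is at most the number H of exposed vertices in active gaps at t_ℓ.

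We now bound H. At t_ℓ, both owners in an active gap have boundary at least ℓ − c, by Lemma 1(b). There are O(n_ℓ/ℓ) such components. At most β components meet any stage, so O(n_ℓ/ℓ) pairs of them have intersecting spans.

Fix such a pair X, Y. Let g₁,…,g_m be its active gaps, and let A_i ⊆ X be the seed passing g_i. If all A_i coincide, X owns fewer than λ vertices in these gaps, by (3).

Otherwise fix i. Some step before t_ℓ merges distinct components A ⊇ A_i and A′ ⊇ A_j, for some j. By Lemma 1(b), A′ cannot cross g_i and A cannot cross g_j. A stage passed by both would therefore lie between the two gaps, and would prevent Y from crossing it. Hence no such stage exists, and |∂A ∩ ∂A′| ≤ 20β.

Take vertices w ∈ g_i and w′ ∈ g_j that X owns at t_ℓ. Every member of the pivot p of this step is adjacent to both, by (F3). It therefore lies in ∂A ∩ ∂A′ or within two stages of w or w′. So |p| ≤ 30β, and

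$$|\partial A\cup\partial A'|-30\beta\le d(p)\le d(w')\le|\partial A'|+c.$$

The vertices that X owns in g_i lie in ∂A ∖ ∂A′, so there are O(1) of them. Summing over pairs and gaps gives H = O(λn_ℓ/ℓ + n_λ/λ).

Finally, put ℓ_j = ℓ + jc₁ for 0 ≤ j ≤ ℓ/c₁. For j ≥ 1, a component saturated at t_{ℓ_j} has a larger boundary than any component at t_{ℓ_{j−1}}. One of the steps that formed it between these times was therefore exceptional or had a gain. Consequently Σ_{j≥1} s_{ℓ_j} = O(n_ℓ/K + n_λ/λ), and averaging finishes the proof. ∎

### 3.3 Unsaturated Regions Cannot Survive

**Lemma 3.** *For every integer R ≥ 5 and all ℓ sufficiently large in terms of R and β,*

$$n_{9\ell}=O(\ell s_\ell+n_\ell/R).$$

*Proof.* Assume n_ℓ > 0.

*Step 1: The neighborhood of saturated components.* At t_ℓ, call a component *nontrivial* if its boundary has more than c₀ vertices. Every remaining vertex is adjacent to one.

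Suppose B is nontrivial and unsaturated, and its span lies within that of another component A. By Lemma 1(b), each vertex of ∂B in a stage passed by B belongs to ∂A. Thus |∂B ∖ ∂A| ≤ 10β, and (2) shows that A is saturated.

Call a nontrivial component *free* if its span misses the spans of all saturated components. The span of a free component neither contains nor lies within that of another nontrivial component.

Only O(ℓs_ℓ) vertices are adjacent to nontrivial components that are not free. Indeed, for saturated A, at most 2β components meet an end of its span. Each unsaturated nontrivial component within its span has at least half of its boundary in ∂A.

*Step 2: Free components form paths.* Order the nontrivial components by the left ends of their spans. The free ones form O(s_ℓ + 1) consecutive runs, along which the right ends also increase.

Call a vertex *regular* if it is more than five stages from every end of the span of a nontrivial component. Let X be free, with span [a, b]. Any other nontrivial component with an end in [a−6, b+6] meets [a−6, a] or [b, b+6], so there are at most 14β of them. Hence ∂X has at most 11β(28β+2) < c₀ irregular vertices.

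A regular vertex of ∂X is adjacent to exactly two nontrivial components, and both pass its stage. Indeed, three are excluded by Lemma 1(b), and one would give a score below ℓ by Lemma 1(a).

In a run X₀,…,X_m, let e_i be the set of regular vertices adjacent to both X_{i−1} and X_i. For 0 < i < m, the regular boundary of X_i is e_i ∪ e_{i+1}. Otherwise a more distant component would share a passed stage with X_i, and the neighbor of X_i on that side would pass it too.

Both sets are nonempty. For example, if e_{i+1} were empty, a vertex of e_i would have score at most |∂X_{i−1}| + c₀ + c < ℓ. If s_ℓ = 0, the same reasoning gives a contradiction at the first nontrivial component. So s_ℓ ≥ 1.

Cut the runs into blocks of R components, with at most one shorter block per run. By (2), two consecutive components of a full block have total boundary at least ℓ − c. There are therefore O(s_ℓ + n_ℓ/(Rℓ)) blocks. It suffices to show that O(ℓ) of the vertices adjacent to each block remain at t_{9ℓ}. This is clear for blocks of fewer than five components.

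*Step 3: Evolution of a block.* Relabel a block as X₀,…,X_m, and call the vertices of e₁,…,e_m *links*. The *indices* of a later component are the i for which it contains X_i. Since every e_i is nonempty, Lemma 1(b) shows that successive indices of a component differ by at most two. A component with indices is adjacent to a remaining link of e_i exactly when it has index i−1 or i. The link is *internal* if the component has both.

Call a component with indices *inner* if it has none of 0, 1, m−1, m. By Lemma 1(b), it is confined between the stages of e₁ and e_m. All but c₀R of the remaining vertices there are links. Write ‖Z‖ for the number of links in ∂Z, and put η = c + c₀R. By (2), a link whose two indices lie in inner components A and B has score at most η plus the number of links in ∂A ∪ ∂B.

*Claim.* If distinct inner components Z and J have indices j−1, j+1 ∈ Z and j ∈ J, then ‖Z‖ ≤ 2ℓ.

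Take the maximal interval around j whose indices alternate between Z and J. Consider the first step that joins two of its indices at distance two, say h−1 and h+1. Just before this step, the component with index h has no other index, by the choice of the interval and of the step. The components X ∋ h−1 and Y ∋ h+1 have only indices below h and above h, respectively. All of D = e_h ∪ e_{h+1} survives while Z and J are distinct, and |D| < ℓ.

The pivot p of this step is adjacent to all of D. It contains no link. To see this, note that a link in e_i with i < h shares no multi-stage component with a link in e_{h+1}. The two are also more than two stages apart, by Lemma 1(b), so they are not adjacent. The case i > h+1 is symmetric. Comparing p with a link in e_h gives

$$\|X\|+\|Y\|\le d(p)\le\|X\|+|e_{h+1}|+\eta.$$

Comparing it with a link in e_{h+1} now gives d(p) ≤ |D| + 2η.

Let u count the links outside D adjacent to the components with indices h and h+1. Just after this step, u ≤ 2η. Subsequently u can increase only when one of the two components acquires new indices. Its new boundary contains D and has size at most |D| + u + η, so u increases to at most 2u + η. There are at most R such steps. Thus u ≤ 3η·2^R ≤ ℓ for large ℓ, which proves the claim.

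*Step 4: Counting survivors.* At t_{9ℓ}, let a be the largest index in the components containing X₀ or X₁. Let b be the smallest index in those containing X_{m−1} or X_m. Call a component at this time *good* if its indices lie strictly between a and b. Use the same word for its earlier subcomponents that have indices.

A good component with no remaining internal link has ‖Z‖ ≤ 2ℓ. If it skips an index, this is the claim. Otherwise its links lie in just two of the sets e_i.

Every good component with ν indices has ‖Z‖ ≤ 4ℓ + νη, by induction on ν. Only the case of a remaining internal link w needs proof. Consider the last step that changed the index set. If one of the merged components Z′ had an internal link, the score of that link gives ‖Z‖ ≤ ‖Z′‖ + η. If none did, the score of w gives ‖Z‖ ≤ 4ℓ + η.

A link whose indices both lie in good components therefore has score at most 8ℓ + (2R+1)η < 9ℓ. No such link remains at t_{9ℓ}. Every other link is adjacent to a component having one of the indices 0, 1, m−1, m, a+1, b−1. By (3), at most 54ℓ links remain. The block has at most 2ℓ + c₀R other adjacent vertices. ∎

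### 3.4 Proof of Theorem 1

Apply Lemma 3 at the level ℓ′ given by Lemma 2, with R = K. For some C = C(β) and all sufficiently large ℓ,

$$n_{18\ell}\le\frac{C}{K}\,n_\ell+\frac{CK}{\ell}\,n_{\ell/K}.$$

Choose K to be a power of 18 with C/K ≤ 18⁻³/2. For large ℓ, also CK⁴/ℓ ≤ 18⁻³/2. Since n_ℓ ≤ βN, induction over powers of 18 gives n_ℓ = O(Nℓ⁻³).

By (F1) and (3), a vertex eliminated before t_{18ℓ} has O(ℓ) neighbors. The code length is therefore

$$O(N)+\sum_{j\ge0}O\big(18^{2j}\,n_{18^j}\big)=O(N).\qquad∎$$

## 4 Cubic Code Length for a Polyhedral Lander

### 4.1 The Problem Class

Let N ≥ 4 be a power of two, and let μ₁,…,μ_N be positive integers.

**Problem 1. Polyhedral Landing Class.** There are no second order cones. In addition to the dynamics of Definition 2, the rows are as follows.

* *Single-group rows.* Each node has two throttle bounds on group 0. Nodes 1 and N each have two boundary rows per axis and one for the mass. These rows are full on their group.
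* *Slack bounds.* Each node has four nonnegative softening variables, each with one upper-bound row.
* *Coupling rows.* For each type S ∈ {{0,1}, {0,2}, {0,3}, {1,2,3}} and each color j ∈ {1,2,3,4}, node k has μ_k inequality rows. They are full on the groups in S and contain all softening variables of the node except the jth.

Each inequality also has its usual private slack, which adds no edges.

With μ_k = 1 there are 16 coupling rows per node. The class then contains a tangent-plane relaxation of PDG with thrust planes ±u_i ≤ σ, speed planes ±v_i ≤ V_c and four glide slope planes. The block-full pattern and the softening variables are part of the construction, and the proof uses both.

Write μ(I) = Σ_{k∈I} μ_k. Two choices of weights are considered.

**(a)** μ_k = 1 for all k.

**(b)** Start with μ([1,N]) = 85N. Recursively, give the left and right halves of a dyadic block of weight M the weights ⌊M/2⌋ − 2 and ⌈M/2⌉ + 2.

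Two dyadic blocks are *siblings* if they are the halves of one block.

**Lemma 4.** *In case (b), every dyadic block B satisfies |μ(B) − 85|B|| ≤ 5. Let x₀, x₁,… be the weights of the blocks of one length L ≤ N/4. For each adjacent non-sibling pair x_{2j+1}, x_{2j+2}, either x_{2j} < x_{2j+2} or x_{2j+3} < x_{2j+1}.*

*Proof.* A deviation of at most 5 in a block gives a deviation of at most 5/2 + 1/2 + 2 in each half.

At every level, the weights y_j satisfy 4 ≤ y_{j+1} − y_j ≤ 5 for even j, and y_j − y_{j+1} ≥ 2 for odd j. The first property is immediate. The second follows by induction, because the children x of the weights y satisfy

$$x_{2j+1}-x_{2j+2}\ge4-(y_{j+1}-y_j)/2\ge3/2.$$

Halving the two properties gives x_{2j} < x_{2j+2} for even j, and x_{2j+3} < x_{2j+1} for odd j. ∎

### 4.2 The Lower Bound

**Theorem 2.** *Consider Problem 1 under either of the following assumptions:*

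*(a) the weights are time-invariant as in (a), and AMD breaks ties in favor of the earliest stage;*

*(b) the weights are as in (b), and ties are broken arbitrarily.*

*The class has width at most 36 in case (a) and at most 1460 in case (b). In both cases, the AMD factor has at least* $2\binom{8N}{2}$ *structural nonzeros, and the code length is at least* $2\binom{8N}{3}$.

*Proof.* Put (μ₋, μ₊, Δ) = (1, 1, 0) in case (a) and (80, 90, 10) in case (b). Then μ₋ ≤ μ_k ≤ μ₊, and the weights of dyadic blocks of equal length differ by at most Δ.

Call the dynamics rows of one group at one step a *junction*. The remaining junctions of a group divide the nodes into *segments*. Until a coupling row is eliminated, the coupling rows involving that group in one segment form a clique with the bounding junctions. Any two types intersect, so all coupling rows of a node are adjacent.

The estimates below apply while no coupling row has been eliminated and every segment is a dyadic block of length at most N/2. Step 3 verifies these conditions inductively.

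*Step 1: The auxiliary rows go first.* Eliminating slack bound j at node k creates an element consisting of the 12μ_k coupling rows of the other colors. It contains all four types, whereas an element formed within a group misses a type. No other slack element contains it. It is therefore never deleted.

The slack bounds or their elements distinguish the lists of coupling rows of different nodes or colors. Rows of different types are adjacent to different junctions. Thus a supervariable of coupling rows at node k has at most μ_k members. No coupling row qualifies for the optional elimination in step 2 of AMD.

Single-group rows and slack bounds have clique neighborhoods, so their scores are at most 12μ₊ + 3. Dynamics rows have scores at least 16μ₋. A coupling row is adjacent to at least three dynamics rows, so its score is at least 15μ₋ + 3. Hence all single-group rows and slack bounds are eliminated first.

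*Step 2: Scores of the other rows.* From now on, the score of a coupling supervariable at node k exceeds its external degree by at least 4μ_k. We check each term of (1).

When the last of its three slack bounds is eliminated, the 4μ_k rows of the color missing from L_p occur in both other slack elements. The third term counts them twice. The second term has excess at least 11μ_k, since that pivot creates no new neighbors.

Every later pivot that updates it misses a type. The 4μ_k rows of that type at node k are counted 9μ_k times by the three slack elements, so the third term has excess at least 5μ_k. The second term and the merging of supervariables preserve the previous excess.

The first term has the required excess because the coupling rows in the other half of the horizon are not neighbors.

Consequently, if the closed neighborhood of a coupling row w contains M coupling rows, then

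$$d(w)\ge M-\mu_k+3+4\mu_k\ge M+3\mu_-+3.\tag{4}$$

The neighborhood in G of a dynamics row is a union of two cliques. It therefore has at most two elements, and its score is exact by (F2). A junction between segments I and I′ has score

$$8\mu(I\cup I')+\delta\ \ \text{(axis)},\qquad 12\mu(I\cup I')+\delta\ \ \text{(mass)}.\tag{5}$$

Here δ counts the rows of the neighboring junctions, plus one if the two rows of an axis junction are not yet a supervariable. Thus 0 ≤ δ ≤ 5 for an axis, and 0 ≤ δ ≤ 2 for the mass.

*Step 3: Doubling.* Suppose that in all four groups the segments are the dyadic blocks of length L ≤ N/4. Let m be their least weight, so m ≥ μ₋. We show that AMD next joins all sibling segments of the three axes, then all those of the mass, and does nothing else.

*Case 1: Some axis has an unjoined sibling pair.* Its junction has score at most 16(m+Δ) + 5.

Every coupling row is adjacent to all other coupling rows of its block. By (4), its score is at least 16m + 3μ₋ + 3, which is larger because 3μ₋ − 2 > 16Δ. Mass junctions, and axis junctions beside a doubled segment, have scores at least 24m. This is larger because 8μ₋ > 16Δ + 5.

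The pivot is therefore an axis junction between two segments of length L. If only one of its rows is eliminated, the other has a score one lower and is eliminated next.

*Case 2: All axes are doubled, and the mass has an unjoined sibling pair.* Its junction has score at most 24(m+Δ) + 2.

A row of type {0,i} sees at least 16m coupling rows through its axis, and at least 8m more through the mass. A row of type {1,2,3} sees at least 32m. By (4), all coupling rows have scores at least 24m + 3μ₋ + 3, which is larger because 3μ₋ + 1 > 24Δ. Axis junctions, and mass junctions beside a doubled segment, have scores at least 32m. This is larger because 8μ₋ > 24Δ + 2.

The pivot is therefore a mass junction between two segments of length L.

In either case, suppose that the pivot separates non-siblings. Both neighboring sibling junctions are then still present.

Under assumption (b), Lemma 4 shows that one of them has weight smaller by at least one. Its score is strictly smaller by (5), a contradiction.

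Under assumption (a), the preceding sibling junction has the same weight and no more neighboring junctions. The extra unit in δ does not affect this comparison. For L ≥ 2, the two rows of every remaining axis junction have been updated together and merged. For L = 1, an axis junction between two non-sibling singletons has never been updated, so it carries the extra unit. The preceding junction thus has no larger score and is chosen first, again a contradiction.

*Step 4: Counting.* By induction, every group is eventually divided into the two halves of the horizon, with all coupling rows remaining. Since any two types intersect, the coupling rows of each half form a clique of at least 8N vertices. Eliminating a clique of size κ in any order requires at least $\binom{\kappa}{2}$ nonzeros and $\binom{\kappa}{3}$ lines. ∎

In case (a) with N = 32, the factorization alone already exceeds 5.5 million lines.

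## 5 Consequences for Solver Customization

**Corollary 1.** *Fix a subset of the thrust, speed and glide slope cones. Consider the landing classes that have exactly these second order cones at every node. AMD has code length O(N) on all such classes of any fixed width if and only if the subset is nonempty. This holds for every tie-breaking rule.*

*Proof.* Any one of the cones makes the six translational dynamics rows a clique, so Theorem 1 applies. For the empty subset, use Theorem 2(b). ∎

**Corollary 2.** *Consider a staged class of bounded width in which, for each k, some cone has all its rows in Q_{k−1} ∪ V_k. It is contained in a class on which every execution of AMD has code length O(N).*

*Proof.* Enlarge the pattern of one column of that cone to include all rows of Q_k. The class remains staged and now has one channel. ∎

Any variable of node k in a landing class provides such a cone. A solver generated for the larger class also solves every instance of the smaller one. For Problem 1, declaring O(N) zero entries to be nonzero therefore shortens the generated factorization by a factor of order N².

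## 6 Conclusion

Within the landing classes of Definition 2, AMD customization retains its linear guarantee under tangent-plane approximation as long as one of the three cones remains at every node. Once the last cone is removed, the code can grow as fast as a dense factorization. Padding the sparsity pattern restores the guarantee.

Three limitations remain. The case of three channels, which includes the fully polyhedral planar lander, is not settled. The constant in Theorem 1 is very large and is not a practical estimate. Finally, the results concern structural operation counts for the algorithm of Section 2.2. No timing experiments were performed, and the tie-breaking rule of Theorem 2(a) is not claimed to be that of any particular library.
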